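# Regret Lower Bounds for POMDPs in Which Every Policy Is Revealing

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies when $\sqrt T$ regret is attainable in partially observable Markov decision processes (POMDPs). Single-step revealing POMDPs admit this rate with a polynomial coefficient. For multi-step revealing POMDPs, Chen, Wang, Xiong, Mei and Bai (2023) proved an $\Omega(T^{2/3})$ lower bound, and asked whether $\sqrt T$ regret returns when *all* action sequences are required to reveal the latent state.

We show that it does not, even when all *adaptive policies* reveal the state within two steps. We also determine how much this stronger assumption helps. With $S$ states, $O$ observations, $A$ actions and horizon $H$, the minimax regret is, up to polynomial factors,
$$\min\{T^{2/3},\,e^{\Theta(\Phi)}\sqrt T\},\qquad \Phi=\min\{H\log A,\ D\log(OA/D)\},\quad D=\min\{S,O\}.$$
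For windows of length $m$, the coefficient of $\sqrt T$ can be doubly exponential in $m$. The obstruction is that the map which decodes the state may depend on the policy. If it depends on only a bounded number of the policy's decisions, a polynomial coefficient is attainable for every fixed $m$.

## 1 Introduction

| What reveals the state | Exponent $\Phi$ | Reference |
|---|---|---|
| A single observation | $0$ | Liu et al. (2022) |
| Some action sequence | $H\log A$ | Lower bound of Chen et al. (2023) |
| Every action sequence | $H\log A$ | **Proposition 3** |
| Every policy | $\min\{H\log A,\ D\log\frac{OA}{D}\}$, with $D=\min\{S,O\}$ | **Theorems 4 and 7** |
| Every policy, with a decoder that depends on $K$ of its decisions | The same, with $D=\min\{K,S,O\}$ | **Theorems 4 and 7** |
| Every policy, with one common decoder | $0$ | **Theorem 7** |

*Table 1. The minimax regret is $\min\{T^{2/3},e^{\Theta(\Phi)}\sqrt T\}$, up to factors polynomial in $S,O,A,H,\log T$ and the inverse revealing constant. All rows but the first use two-step windows. The parameter ranges appear in the formal statements.*

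Learning a general POMDP takes a number of episodes exponential in the horizon (Krishnamurthy et al., 2016). Revealing conditions remove this barrier by requiring that the distribution of the latent state be recoverable from the next observation (Jin et al., 2020), or from the next $m$ observations and the intervening actions (Liu et al., 2022). For fixed $m$, both versions give polynomial sample complexity.

The two versions differ in regret. The single-step condition gives $\widetilde{\mathcal O}(\sqrt T)$, while Chen et al. (2023) showed that $T^{2/3}$ is the best rate with a polynomial coefficient once $m\ge2$. In their hard instance, the actions that reveal the state forfeit the reward. Section 4 of their paper therefore proposes requiring every action sequence to be revealing, and leaves the resulting rate open. Under this requirement, one might expect the learner to collect the information it needs while it exploits.

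This paper answers the question and measures how far strengthenings of this kind can improve the $T^{2/3}$ rate. Our contributions are as follows.

- We show that requiring every action sequence to be revealing does not help. Every multi-step revealing problem is equivalent to one with this property (Section 3.1).
- We prove that the $T^{2/3}$ barrier persists when every adaptive policy is revealing, even with six actions and all other parameters polylogarithmic in $T$ (Section 3.2). For longer windows, the coefficient of $\sqrt T$ can be doubly exponential in the window length (Section 3.3).
- We give an upper bound in terms of the number of policy decisions on which the decoder depends (Section 4). For two-step windows, its exponent matches the lower bound up to an absolute constant. It also gives a condition weaker than single-step revealing that permits $\sqrt T$ regret with a polynomial coefficient.
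- Our hard instance is a combination lock that questions the agent about its own past actions (Section 5). Every way of answering identifies the state of the lock, yet truthful answers disclose nothing about the password.

### 1.1 Related work

**Revealing POMDPs.** Liu et al. (2022) introduced optimistic maximum likelihood estimation (OMLE), and Chen, Bai and Mei (2022) sharpened its analysis. The closest work is Chen et al. (2023), from which we take two devices: a lock entered with small probability, and a regret argument that compares costly information with guessing the password. That paper also proves $\sqrt T$ regret under an operator condition called strong B-stability. Our upper bound uses OMLE and represents values by functions of future observations, as in Uehara et al. (2022).

**Other regret bounds.** Costly information is the classical source of $T^{2/3}$ regret in partial monitoring (Cesa-Bianchi et al., 2006). Kwon et al. (2023) prove such a barrier for latent MDPs in which side information about the context arrives at the start of the episode. Our instances are revealing at every step under every policy. Tang et al. (2023) give regret bounds exponential in the horizon for general POMDPs. Arora (2026) obtains $\sqrt T$ policy regret in partially observable games under a revealing assumption that also ranges over all policies. That assumption compares pairs of models, and the bound involves an eluder dimension, so it does not conflict with our results.

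**Decoding states and distinguishing models.** Luo et al. (2026) separate these two tasks in off-policy evaluation with a fixed history-dependent logging policy. We separate them for a learner that chooses its own policies.

## 2 Preliminaries

**POMDPs.** An episodic POMDP has horizon $H$ and finite sets of $S$ states, $O$ observations and $A$ actions. At step $h$, the state $s_h$ emits $o_h\sim\mathbb O_h(\cdot\mid s_h)$, the agent chooses $a_h$, and $s_{h+1}\sim\mathbb T_h(\cdot\mid s_h,a_h)$. We view $\mathbb T_h$ as an $S\times SA$ matrix and write $\mathbb T_0$ for the initial distribution. The rewards $r_h(o_h,a_h)\ge0$ are known functions whose sum is at most one on every sequence. A policy may depend on $o_h$ and the history $\tau_{h-1}=(o_{1:h-1},a_{1:h-1})$.

**Learning goal.** Let $V_M(\pi)$ be the value of policy $\pi$ in model $M$, and let $V_M^\star=\max_\pi V_M(\pi)$. An algorithm that plays $\pi^1,\dots,\pi^T$ has regret $\mathbf{Reg}=\sum_{t=1}^T(V_M^\star-V_M(\pi^t))$.

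### 2.1 Revealing conditions

Fix a window length $m\le H$. A *test* is a sequence $\omega=(o_1,a_1,\dots,a_{m-1},o_m)$. Let $\mathbb M_h(\omega)\in\mathbb R^{1\times S}$ list, for each state at step $h$, the probability of seeing the observations of $\omega$ when taking its actions. We use the same notation for sequences with $m+1$ observations.

**Definition 1** (Chen et al., 2023). A POMDP is *$m$-step $\alpha$-revealing* if for every $h\le H-m+1$ there are vectors $L(\omega)\in\mathbb R^S$ such that $\sum_\omega L(\omega)\mathbb M_h(\omega)\mathbb T_{h-1}=\mathbb T_{h-1}$ and, for all $x$,
$$\Big\|\sum_\omega L(\omega)x(\omega)\Big\|_1\le\alpha^{-1}\Big[\sum_{\mathbf a}\Big(\sum_{\mathbf o}|x(\mathbf o,\mathbf a)|\Big)^2\Big]^{1/2}.$$
Here $\mathbf o$ and $\mathbf a$ are the observations and actions of a test.

A *branch* is a test with its last observation removed. A *window policy* $w$ is a deterministic rule that chooses each of the $m-1$ actions from the earlier observations in the window. We identify $w$ with its set of $O^{m-1}$ branches. Put $w(\omega)=1$ if the branch of $\omega$ belongs to $w$, and $w(\omega)=0$ otherwise.

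An *$\alpha$-decoder* for $w$ at step $h$ is a map $L$ from tests to $\mathbb R^S$ satisfying
$$\sum_\omega w(\omega)L(\omega)\mathbb M_h(\omega)\mathbb T_{h-1}=\mathbb T_{h-1},\qquad \max_\omega\|L(\omega)\|_1\le\alpha^{-1}.\tag{1}$$
Thus $L$ is a bounded unbiased estimator of the state distribution from one run of $w$. As in Definition 1, it must be unbiased on the column space of $\mathbb T_{h-1}$.

**Definition 2.** Each of the following conditions is imposed at every step $h\le H-m+1$.

1. A POMDP is *open-loop $\alpha$-revealing* if every fixed action sequence has an $\alpha$-decoder.
2. It is *closed-loop $\alpha$-revealing* if every window policy has an $\alpha$-decoder.
3. It is closed-loop $\alpha$-revealing *of order $K$* if every window policy contains a set $\gamma$ of at most $K$ branches such that all window policies containing $\gamma$ have a common $\alpha$-decoder.

The first condition formalizes the proposal of Chen et al. (2023). It implies Definition 1, by using the decoder of one action sequence and setting $L=0$ on the others.

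The second condition implies the first. It also covers randomized policies, since a mixture of window policies with decoders $L_w$ has the decoder $\mathbb E[L_w(\omega)\mid w(\omega)=1]$.

Every closed-loop revealing POMDP has order $O^{m-1}$. Order zero means that one decoder works for all policies. This holds for single-step revealing POMDPs. It also holds for open-loop revealing POMDPs whose test probabilities do not depend on the actions, even when a single observation reveals nothing.

### 2.2 Known upper and lower bounds

For $m$-step $\alpha$-revealing POMDPs, exploring and then exploiting gives regret
$$\widetilde{\mathcal O}\big(\mathrm{poly}(S,O,A^m,H)\,(T/\alpha)^{2/3}\big)\tag{2}$$
(Chen, Bai and Mei, 2022; Chen et al., 2023, Theorem 3 and Section 4).

Conversely, suppose that $m\ge2$, $O\ge S\ge8$, $A\ge3$, $H\ge8\log_2S+2m$ and $\alpha\le0.1$. Theorem 6 of Chen et al. (2023) gives the minimax lower bound
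$$\frac cm\min\Big\{\big(S\sqrt OA^mH\big)^{1/3}(T/\alpha)^{2/3},\ \sqrt{SA^{H/2}HT},\ T\Big\}\tag{3}$$
for an absolute constant $c>0$.

## 3 Regret lower bounds

### 3.1 Open-loop revealing POMDPs

The open-loop condition can always be arranged by relabeling the actions at random. The proof is in Appendix B.

**Proposition 3.** Every $m$-step $\alpha$-revealing POMDP can be transformed into an open-loop $(\alpha/A^{m-1})$-revealing POMDP with $SA$ states, $OA$ observations, and the same $A$, $H$ and $m$. The transformation preserves the minimax regret of every family.

Apply this to (3) with $S=O=8$. The resulting open-loop revealing POMDPs have $8A$ states and observations, and force regret $\Omega(m^{-1}\min\{T^{2/3},A^{H/4}\sqrt T\})$. An adaptive policy can undo the relabeling, so the closed-loop condition needs a different construction.

### 3.2 Closed-loop revealing POMDPs

Define
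$$D=\min\{K,S,O\},\qquad \Phi=\min\{H\log A,\ D\log(OA/D)\}.$$
Our main result is proved in Appendix C.

**Theorem 4** (Regret lower bound when every policy is revealing). Let $S,O,K\ge68$, $A\ge6$, $H\ge m\ge2$, $0<\alpha\le(OA)^{-10}$ and $T\ge1$. There is a family $\mathcal M$ of $m$-step closed-loop $\alpha$-revealing POMDPs of order $K$, with at most $S$ states, at most $O$ observations, $A$ actions and horizon $H$, on which every algorithm satisfies
$$\max_{M\in\mathcal M}\mathbb E_M[\mathbf{Reg}]\ \ge\ (OA)^{-16}\min\Big\{(T/\alpha)^{2/3},\ e^{\Phi/1360}\sqrt T,\ T\Big\}.$$

Taking $K=O$ gives the fourth row of Table 1. A simpler choice of parameters in the same construction gives the following statement.

**Corollary 5.** For every $T\ge2$, there is a family of two-step closed-loop $\alpha$-revealing POMDPs with
$$A=6,\qquad S,O,H=\mathcal O(\log T),\qquad \alpha^{-1}=\mathcal O(\log^{7.5}T)$$
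whose minimax regret is $\Omega(T^{2/3})$.

**Implications.** For no $\delta>0$ is regret $\mathrm{poly}(S,O,A,H,\alpha^{-1})\,T^{2/3-\delta}$ attainable under the closed-loop condition. In these instances, every optimal policy reveals the latent state at every step. The gap between the single-step and multi-step rates therefore does not require non-revealing actions.

### 3.3 Long windows

The sample complexity of finding a near-optimal policy is singly exponential in $m$. The coefficient of $\sqrt T$ can be doubly exponential, as we prove in Appendix D.

**Theorem 6.** Let $m,J\ge2$, $T\ge1$ and $k=J^{m-1}$. There is a family $\mathcal M$ of $m$-step closed-loop $\alpha$-revealing POMDPs with
$$O=14J^2,\quad A=6,\quad S\le17k^2,\quad H=k+1,\quad \alpha^{-1}\le C\,15^mk^3$$
on which every algorithm satisfies
$$\max_{M\in\mathcal M}\mathbb E_M[\mathbf{Reg}]\ge c\,k^{-3}\min\{T^{2/3},\sqrt{2^kT}\}.$$
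Here $c,C>0$ are absolute constants.

For $J=2$, there are 56 observations and 6 actions, and $S,H,\alpha^{-1}=2^{\mathcal O(m)}$. Any $\sqrt T$ bound valid for all $T$ must then have coefficient $2^{2^{\Omega(m)}}$.

## 4 Regret upper bound

The order of the decoder also controls the regret from above. The proof is in Appendix E.

**Theorem 7.** Let $H\ge m\ge2$ and $K\ge0$, and put
$$D_m=\min\{K,S,O^{m-1}\},\qquad N=\binom{(OA)^{m-1}}{D_m}.$$
There is an algorithm whose expected regret on every $m$-step closed-loop $\alpha$-revealing POMDP of order $K$ is at most
$$\mathrm{poly}\big(S,(OA)^m,H,\log(T/\alpha)\big)\cdot\min\Big\{(T/\alpha)^{2/3},\ \alpha^{-2}N\sqrt T,\ \sqrt{A^HT}\Big\}.$$

For fixed $K$ and $m$, this is $\sqrt T$ regret with a polynomial coefficient. In general $N\le(eA^{m-1})^{O^{m-1}}$, so the coefficient is never more than doubly exponential in $m$.

For $m=2$ and $A\ge6$, we have $N\le(eOA/D)^D\le(OA/D)^{2D}$. Theorems 4 and 7 thus give the following characterization.

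**Corollary 8.** Let $m=2$ and assume the conditions of Theorem 4. For the worst known reward function, the minimax regret $\mathfrak R$ over closed-loop $\alpha$-revealing POMDPs of order $K$ satisfies
$$P^{-1}\min\big\{(T/\alpha)^{2/3},e^{\Phi/1360}\sqrt T,T\big\}\le\mathfrak R\le P\min\big\{(T/\alpha)^{2/3},\alpha^{-2}e^{2\Phi}\sqrt T,T\big\},$$
where $P=\mathrm{poly}(S,O,A,H,\log(T/\alpha))$.

## 5 Proof overview

We describe the binary version of the hard instance informally.

### 5.1 Construction of hard instance

In each episode, the agent types bits $c_1,\dots,c_k$ in an attempt to match a password $p$. At every step it is also asked for the value of a uniformly random one of its bits. The hidden state has one of two roles, and all feedback about it is very noisy.

**The lock.** With probability $\varepsilon$, the hidden state records the first position $j$ at which the typed bits differ from $p$. It pays a bonus at the end if there was no error. A lock in position $j$ knows that $c_i=p_i$ for $i<j$ and that $c_j\ne p_j$. It biases the next observation whenever an answer contradicts these facts.

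**Why every policy is revealing.** A window policy specifies an answer to each of the $k$ possible questions. If its answer to question $i$ differs from $p_i$, the bias after that question measures $\mathbb P(j>i)$. If the answer equals $p_i$, the bias measures $\mathbb P(j=i)$. Whatever the answers are, these quantities determine the law of $j$ by induction on $i$.

**Why the password stays hidden.** Truthful answers never contradict the lock, so they never cause a bias. The decoder for the true model reads the absence of bias as evidence for the true position. The decoder for another password reads the same data as evidence for another position.

**The auditor.** With probability $1-\varepsilon$, the hidden state remembers one typed bit, at a secret index, and pays for truthful answers about it. The feedback is too noisy for the agent to locate this index, so every lie has a cost.

### 5.2 Calculation of lower bound

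We ignore polynomial factors here. The learner can get information about $p$ by lying in about $\varepsilon^{-2}$ episodes, at constant cost each. It can also try all passwords truthfully, which takes about $2^k\varepsilon^{-2}$ episodes at cost $\varepsilon$ each. If it does neither, it loses $\varepsilon T$. Optimizing over $\varepsilon$ gives $\min\{T^{2/3},\sqrt{2^kT}\}$.

### 5.3 Remark on the actual construction

To obtain the factor $\log(OA/D)$ in the exponent, we replace each bit by a register with $(OA/D)^{\Theta(1)}$ values. The auditor cannot store such a value within $\mathcal O(D)$ states. It stores a random cube root of unity whose *mean* encodes the value as an angle. A proper scoring rule (see Gneiting and Raftery, 2007) then makes truthful answers optimal.

## 6 Discussions

**Dependence on unobserved branches.** Our decoder uses the answers that the policy would have given to questions that were not asked. Chen et al. (2023) obtain $\sqrt T$ regret in the single-step case, where the decoder needs no such information. Corollary 8 shows that each decision on which the decoder depends costs a factor $(OA/D)^{\Theta(1)}$, until the number of states, the number of observations or the horizon becomes the bottleneck.

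**Remaining gaps.** We have not optimized the polynomial factors or the constants in the exponent. For $m\ge3$ and $\min\{K,S\}\le O$, the exponents in Theorems 4 and 7 agree up to a factor $\mathcal O(m\log D)$. For smaller $O$, Theorem 6 establishes doubly exponential growth but not the exact exponent. Theorem 4 uses an inverse-polynomial $\alpha$, and we do not determine the rate for constant $\alpha$.

## 7 Conclusion

Requiring every action sequence, or every policy, to reveal the latent state does not remove the $T^{2/3}$ barrier. For two-step windows, we determined the exponential cost of $\sqrt T$ regret up to a constant in the exponent. That cost is governed by the number of policy decisions on which the decoder depends, and it is polynomial when this number is bounded.

## References

- R. Arora. Minimax-optimal policy regret in partially observable Markov games. arXiv:2606.02363, 2026.
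- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Regret minimization under partial monitoring. *Math. Oper. Res.*, 2006.
- F. Chen, Y. Bai and S. Mei. Partially observable RL with B-stability: Unified structural condition and sharp sample-efficient algorithms. arXiv:2209.14990, 2022.
- F. Chen, H. Wang, C. Xiong, S. Mei and Y. Bai. Lower bounds for learning in revealing POMDPs. arXiv:2302.01333, 2023.
- T. Gneiting and A. Raftery. Strictly proper scoring rules, prediction, and estimation. *J. Amer. Statist. Assoc.*, 2007.
- C. Jin, S. Kakade, A. Krishnamurthy and Q. Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. arXiv:2006.12484, 2020.
- M. Kearns, Y. Mansour and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.
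- A. Krishnamurthy, A. Agarwal and J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.
- J. Kwon, Y. Efroni, S. Mannor and C. Caramanis. Prospective side information for latent MDPs. arXiv:2310.07596, 2023.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- Q. Liu, A. Chung, C. Szepesvári and C. Jin. When is partially observable reinforcement learning not scary? arXiv:2204.08967, 2022.
- Y. Luo, P. Zhou, Z. Qin, J. Wang, Z. Fu, Y. Liu and C. Chen. Revealing after overwriting: An exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063, 2026.
- D. Tang, D. Ye, R. Jain, A. Nayyar and P. Nuzzo. Posterior sampling-based online learning for episodic POMDPs. arXiv:2310.10107, 2023.
- M. Uehara, A. Sekhari, J. Lee, N. Kallus and W. Sun. Provably efficient reinforcement learning in partially observable dynamical systems. arXiv:2206.12020, 2022.

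## Appendix A Technical tools

We write $D_{\rm H}^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. We use the standard inequalities $D_{\rm TV}\le D_{\rm H}$ and $2D_{\rm TV}^2\le\mathrm{KL}\le\chi^2$.

**Lemma A.1** (Chen, Bai and Mei, 2022, Lemma A.1). For joint laws $P$ and $Q$ of $(X,Y)$,
$$\mathbb E_{X\sim P}\,D_{\rm H}^2(P_{Y|X},Q_{Y|X})\le2D_{\rm H}^2(P,Q).$$

OMLE with model class $\mathcal M$ and parameter $\beta$ works as follows. In episode $t$, let $\mathcal M^t$ contain the models whose log-likelihood on the earlier episodes is within $\beta$ of the maximum. OMLE chooses $\theta^t\in\mathcal M^t$ and a deterministic policy $\pi^t$ to maximize $V_{\theta^t}(\pi^t)$, and plays $\pi^t$.

**Lemma A.2** (Chen, Bai and Mei, 2022; see Chen et al., 2023, Appendices B and H.4). Let $\mathcal M$ be a class of POMDPs of size $(S,O,A,H)$ containing the true model $\star$. For a suitable $\beta=\widetilde{\mathcal O}(H(S^2A+SO))$, the following hold with probability at least $1-1/T$, for all $t\le T$:
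$$\star\in\mathcal M^t,\qquad \sum_{t'<t}D_{\rm H}^2\big(\mathbb P_{\theta^t}^{\pi^{t'}},\mathbb P_\star^{\pi^{t'}}\big)\le2\beta.$$

The next lemma is the usual elliptical potential argument.

**Lemma A.3.** Let $X_t\in[0,1]^r$ be random vectors and $y_t\in[-1,1]^r$ fixed vectors. Suppose that $\mathbb E|\langle y_t,X_t\rangle|\le1$ and $\sum_{t'<t}\mathbb E\langle y_t,X_{t'}\rangle^2\le\beta'$ for all $t\le T$. Then
$$\sum_{t\le T}\mathbb E|\langle y_t,X_t\rangle|\le\sqrt{2r(r+\beta')\,T\log(1+T)}.$$

*Proof.* Put $\Sigma_t=I+\sum_{t'<t}\mathbb E X_{t'}X_{t'}^\top$ and $u_t=\mathbb E X_t^\top\Sigma_t^{-1}X_t$. Since $y_t^\top\Sigma_ty_t\le r+\beta'$, the $t$-th summand is at most $\sqrt{(r+\beta')\min\{1,u_t\}}$. Also $\det\Sigma_{t+1}\ge(1+u_t)\det\Sigma_t$ and $\det\Sigma_{T+1}\le(1+T)^r$. Hence $\sum_t\min\{1,u_t\}\le2r\log(1+T)$, and Cauchy–Schwarz finishes the proof. ∎

## Appendix B Proof of Proposition 3

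Identify the actions with $\mathbb Z_A$. At each step, draw a fresh uniform shift $\kappa_h\in\mathbb Z_A$ and append it to both the state and the observation. Action $a$ now has the transition and reward that $a+\kappa_h$ had before.

An algorithm for the old model runs in the new one by subtracting the shifts. An algorithm for the new model runs in the old one by drawing the shifts itself. Optimal values and minimax regret are therefore unchanged.

The columns of the new transition matrix have the form $x\otimes\mathrm{Unif}(\mathbb Z_A)$, where $x$ is a column of the old one. Let $L$ be as in Definition 1, so that $\|L(\omega)\|_1\le\alpha^{-1}$. For a fixed action sequence $\mathbf a$, use the decoder
$$A^{m-1}L(\mathbf o,\mathbf a+\boldsymbol\kappa)\otimes\mathrm{Unif}(\mathbb Z_A),$$
where $\boldsymbol\kappa$ lists the first $m-1$ shifts in the window. Its norm is at most $A^{m-1}/\alpha$. Since $\mathbf a+\boldsymbol\kappa$ is uniform, its mean is
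$$\Big(\sum_\omega L(\omega)\mathbb M_h(\omega)x\Big)\otimes\mathrm{Unif}(\mathbb Z_A)=x\otimes\mathrm{Unif}(\mathbb Z_A).\qquad∎$$

## Appendix C Proof of Theorem 4

We construct the family, state its properties in Proposition C.1, and deduce Theorem 4 and Corollary 5.

### C.1 Construction of hard instances and proof of Theorem 4

Fix integers $b\ge2$ and $d,k\ge1$, and reals $\lambda\in(0,1]$ and $\varepsilon\in(0,1/4]$. Put
$$B=b^d,\qquad n=kd,\qquad \Delta=B^{-3},\qquad \sigma=\frac{\Delta}{120n},\qquad \rho=\frac{\sigma}{n+1}.$$
The horizon is any $H\ge n+1$. The family consists of a model $M_p$ for each password $p\in\{0,\dots,b-1\}^n$ and a reference model $M_0$.

For an integer $x$, let $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x/B)$. Let $\nu_x$ be the distribution on the three cube roots of unity given by
$$\nu_x(\eta)=\tfrac13\big(1+\operatorname{Re}(\bar\eta\,\mathrm e(x))\big).$$
Its mean is $\mathrm e(x)/2$, because $\sum_\eta\eta=\sum_\eta\eta^2=0$.

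**Actions and registers.** An action is a pair $(c,u)$, consisting of a typed digit $c\in\{0,\dots,b-1\}$ and an answer $u\in\{0,\dots,b\}$. The answer $b$ means "no".

The digits $c_1,\dots,c_n$ fill $k$ registers in order, with $d$ digits each and the least significant digit first. Thus step $h$ writes to register $\lceil h/d\rceil$. Let $l_h(i)$ be the number of digits written to register $i$ before step $h$. Let $X_h(i)\in\{0,\dots,B-1\}$ be its value, with unwritten digits equal to zero. Let $X^p_h(i)$ be the value it would have if the agent had typed $p$. The registers are functions of the history and are not stored in the state.

**Queries.** At each step, an independent query $q_h=(i_h,v_h)$ is drawn uniformly from $\mathcal Q=[k]\times\{0,\dots,B/b-1\}$. The *truthful answer* $u_h^\circ$ is $X_h(i_h)-bv_h$ if this number lies in $\{0,\dots,b-1\}$, and $b$ otherwise. Any other answer is a *lie*.

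The *critical query* and *critical answer* of register $i$ at step $h$ are
$$q_h^i=\big(i,\lfloor X_h^p(i)/b\rfloor\big),\qquad u_h^i=X_h^p(i)\bmod b.$$
The truthful answer to $q_h^i$ equals $u_h^i$ if and only if $X_h(i)=X_h^p(i)$.

**Hidden configurations.** A configuration $z_h=(j_h,\ell_h)$ consists of a position and a label. It has one of two roles, which can be read from the label.

- An *auditor* has a position in $[k]$. Its label consists of a token $\xi_h$, which is a cube root of unity, and a result in $\{\mathsf{idle},\mathsf{pass},\mathsf{fail}\}$.
- A *lock* has a position in $[k+1]$. Its label consists of a sign $f_h\in\{\pm1\}$ and a status in $\{\mathsf{shut},\mathsf{open}\}$.

There are 13 labels and $9k+4(k+1)\le17k$ configurations. With probability $1-\varepsilon$, the episode starts with an auditor at a uniform position, with label $(1,\mathsf{idle})$. Otherwise it starts with a lock at position $k+1$, with label $(1,\mathsf{shut})$. The role stays fixed through step $n+1$.

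**Emission dynamics.** Let $\mathcal Y$ consist of the 13 labels and an extra symbol $\mathsf{blank}$. The observation is $o_h=(q_h,y_h)$, where $y_h\in\mathcal Y$ is drawn independently of $q_h$ given $z_h$, with
$$\mathbb P(y_h=y\mid z_h)=\frac{1-\sigma}{14}+\sigma\mathbf 1\{y=\ell_h\}.$$

**Transition dynamics of the auditor.** Let $h\le n$. The position $j$ is unchanged. Define $\phi(x)=\frac12+2^{-d-2}\cos(2\pi x/B)$ and the score
$$g_h(\xi,(i,v),u)=\begin{cases}\frac12+2^{l_h(i)-d-2}\operatorname{Re}\big(\xi\,\mathrm e(-bv-u)\big),&u<b,\\ \phi(0)-\Delta,&u=b.\end{cases}$$
If $i_h\ne j$, the next result is $\mathsf{idle}$. If $i_h=j$, it is $\mathsf{pass}$ with probability $g_h(\xi_h,q_h,u_h)$ and $\mathsf{fail}$ otherwise.

If step $h$ writes to register $j$, the token is multiplied by an independent sample from $\nu_x$ with $x=c_hb^{l_h(j)}$. Otherwise the token is unchanged.

**Transition dynamics of the lock in $M_p$.** Let $h\le n$. If $j_h=k+1$ and $c_h\ne p_h$, the position becomes $\lceil h/d\rceil$. Otherwise it is unchanged. Along any trajectory, $j_h$ is thus the first register on which $X_h$ and $X_h^p$ differ, or $k+1$ if there is none.

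The next sign is drawn with mean $\lambda\psi_h(j_h,q_h,u_h)$, where
$$\psi_h(j,q,u)=\begin{cases}(u-u_h^i)/b,&q=q_h^i\text{ with }i<j,\\ \mathbf 1\{u=u_h^i\},&q=q_h^i\text{ with }i=j,\\ 0,&\text{otherwise.}\end{cases}\tag{4}$$
In particular, $\psi_h(j_h,q_h,u_h^\circ)=0$ along every trajectory. The next status is $\mathsf{open}$ if $h=n$ and the updated position is $k+1$, and $\mathsf{shut}$ otherwise.

**Reference model.** In $M_0$, the lock always moves to position $k+1$, its next sign is a fair coin, and it stays shut. The auditor is the same in all models.

**End of the episode.** In every model, the position is reset to 1 on entering step $n+1$, after the label has been drawn. At later steps, the configuration is an auditor at position 1 with label $(1,\mathsf{idle})$. These later steps give no reward and no information.

**Reward.** At each step $h\le n+1$, the reward is $1/(n+1)$ if $y_h$ contains $\mathsf{pass}$ or $\mathsf{open}$, and zero otherwise.

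**Realization as a POMDP.** The transitions above depend on the query, but only through a randomized summary $\kappa$ with four values.

- For an auditor at position $j$ and query $(i,v)$, let $\kappa=\mathsf{miss}$ if $i\ne j$, and draw $\kappa\sim\nu_{-bv}$ otherwise. In the latter case, for $u<b$, use the passing probability $\frac12+2^{l_h(j)-d-1}\operatorname{Re}(\xi\kappa\,\mathrm e(-u))\in[0,1]$.
- For a lock in $M_p$, the three cases of (4) give respectively $\kappa\sim\mathrm{Bernoulli}(u_h^i/b)$, $\kappa=\mathsf{same}$ and $\kappa=\mathsf{miss}$. Give the next sign the respective means $\lambda(u/b-\kappa)$, $\lambda\mathbf 1\{u=u_h^j\}$ and $0$.
- For a lock in $M_0$, and at all steps $h>n$, let $\kappa=\mathsf{miss}$.

Averaging over $\kappa$ recovers the stated transitions. Take $(z_h,\kappa_h)$ as the latent state. On entering step $h$, draw $\kappa_h$ from its marginal law given $z_h$. Then emit $q_h$ from its conditional law given $(z_h,\kappa_h)$. The joint law of configurations, observations and actions is unchanged, and the process is now a POMDP. A pair $(z,\kappa)$ in which $\kappa$ has probability zero copies the dynamics of any valid state.

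Let $E_h$ be the stochastic matrix that maps $z_h$ to the law of $(z_h,\kappa_h)$. Every column of $\mathbb T_{h-1}$ is a mixture of columns of $E_h$.

**Proposition C.1.** The family has the following properties.

1. It has at most $68k$ states, $14kb^{d-1}$ observations and $b(b+1)$ actions.
2. For every $2\le m\le H$, each model is $m$-step closed-loop $\alpha$-revealing of order $14k$ whenever $\alpha^{-1}\ge2\cdot10^5\,n^3B^7/\lambda$.
3. If $\varepsilon=\frac14\min\{(\lambda^2T)^{-1/3},\sqrt{b^n/T},1\}$, then every algorithm satisfies
$$\max_M\mathbb E_M[\mathbf{Reg}]\ge\frac{1}{960\,n^3B^6}\min\big\{(T/\lambda)^{2/3},\sqrt{b^nT},T\big\}.$$

*Proof of Theorem 4.* Let $b$ be the largest integer with $b(b+1)\le A$, and let any extra actions duplicate an existing one. Then $2\le b\le A/3$ and $A<(b+1)(b+2)\le b^4$.

Put $k=\min\{\lfloor D/68\rfloor,H-1\}$. Let $d\ge1$ be the largest integer with $14kb^{d-1}\le O$ and $kd\le H-1$. The constraints on states, observations, order and horizon all hold. There are two cases.

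- If $k(d+1)\ge H$, then $n\ge H/2$, so $n\log b\ge\frac18H\log A$.
- Otherwise $k=\lfloor D/68\rfloor\ge D/136$, and maximality of $d$ gives $b^d>O/(14k)\ge O/D$. Hence $b^{5d}\ge OA/D$ and $n\log b\ge\frac1{680}D\log(OA/D)$.

In both cases $\sqrt{b^n}\ge e^{\Phi/1360}$.

Finally, $n\le kB\le OA/42$. This gives $2\cdot10^5n^3B^7\le2\cdot10^5(kB)^{10}\le(OA)^{10}$, and likewise $960n^3B^6\le(OA)^9$. Apply Proposition C.1 with $\lambda=(OA)^{10}\alpha\le1$, and note that $9+20/3<16$. ∎

*Proof of Corollary 5.* Apply Proposition C.1 with $b=2$, $d=1$, $k=\lceil\log_2T\rceil$, $H=k+1$ and $\lambda=k^{-9/2}$. The lower bound is $\Omega(\min\{T^{2/3},T/k^3\})=\Omega(T^{2/3})$. ∎

### C.2 Proof of Proposition C.1

Claim 1 follows by counting. The other claims follow from the next three lemmas, which are proved in Appendices C.3–C.5.

Let $\mathsf{Lie}$ be the event that an episode contains a lie at some step $h\le n$. Let $\mathsf{Type}_p$ be the event $c_{1:n}=p$. Subscripts $0$ and $p$ refer to $M_0$ and $M_p$.

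**Lemma C.2** (Revealing property). For $2\le m\le H$, each model is closed-loop revealing of order $14k$, with decoders of norm at most $12kB/(\sigma^2\lambda)$.

**Lemma C.3** (Suboptimality). For all $\pi$ and $p$,
$$V_0^\star-V_0(\pi)\ge\frac{\rho\Delta}{4k}\,\mathbb P_0^\pi(\mathsf{Lie}),\qquad V_p^\star-V_p(\pi)\ge\frac{\rho\varepsilon}{2}\big(1-\mathbb P_p^\pi(\mathsf{Type}_p)\big).$$

**Lemma C.4** (Information in one episode). For all $\pi$ and $p$, the laws of the observed trajectory satisfy
$$\mathrm{KL}(\mathbb P_0^\pi\|\mathbb P_p^\pi)\le\varepsilon^2\big(\lambda^2\,\mathbb P_0^\pi(\mathsf{Lie})+\mathbb P_0^\pi(\mathsf{Type}_p)\big).$$

Claim 2 follows from Lemma C.2, because $12kB/\sigma^2=172800\,kn^2B^7$.

For Claim 3, fix an algorithm. Let $N_{\rm lie}$ and $N_p$ count the episodes in which $\mathsf{Lie}$ and $\mathsf{Type}_p$ occur.

*Case 1: $\mathbb E_0N_{\rm lie}\ge1/(16\lambda^2\varepsilon^2)$.* Since $64\lambda^2\varepsilon^3T\le1$, Lemma C.3 gives
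$$\mathbb E_0[\mathbf{Reg}]\ge\frac{\rho\Delta}{64k\lambda^2\varepsilon^2}\ge\frac{\rho\Delta}{k}\,\varepsilon T.$$

*Case 2: $\mathbb E_0N_{\rm lie}<1/(16\lambda^2\varepsilon^2)$.* Choose $p$ with $\mathbb E_0N_p\le T/b^n$. By the chain rule and Lemma C.4, the KL divergence between the laws of the whole interaction under $M_0$ and $M_p$ is at most $\frac1{16}+\varepsilon^2T/b^n\le\frac18$. Their total variation distance is therefore at most $\frac14$, and
$$\mathbb E_pN_p\le T/b^n+T/4\le3T/4.$$
Lemma C.3 and $\Delta\le1/8$ give $\mathbb E_p[\mathbf{Reg}]\ge\rho\varepsilon T/8\ge(\rho\Delta/k)\,\varepsilon T$.

In both cases, substitute the value of $\varepsilon$ and use $\rho\Delta/(4k)\ge1/(960n^3B^6)$. ∎

### C.3 Proof of Lemma C.2

It suffices to construct an unbiased estimator of the indicator vector of $z_h$. Multiplying it by $E_h$ gives a decoder and does not increase its $\ell_1$ norm.

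**Estimating the label.** For each label $\ell$, put
$$U_\ell(y)=\sigma^{-1}\Big(\mathbf 1\{y=\ell\}-\frac{1-\sigma}{14}\Big).$$
Then $\mathbb E[U_\ell(y_h)\mid z_h]=\mathbf 1\{\ell_h=\ell\}$ and $\sum_\ell|U_\ell(y)|\le2/\sigma$. For $h>n$, the label determines the configuration, so this estimator works for every policy.

Now let $h\le n$ and fix a window policy $w$. We first estimate the role and position as if $\ell_{h+1}$ were observed. All means in the next two paragraphs are conditional on $(z_h,y_h)$. Under this conditioning, $q_h$ is uniform.

**Estimating an auditor's position.** For $j\in[k]$, put
$$\hat P_{\mathrm{auditor},j}=k\,\mathbf 1\{i_h=j\}\,\mathbf 1\{\ell_{h+1}\text{ contains }\mathsf{pass}\text{ or }\mathsf{fail}\}.$$
Its mean is $\mathbf 1\{z_h\text{ is an auditor at }j\}$, and $\sum_j|\hat P_{\mathrm{auditor},j}|\le k$.

**Estimating a lock's position.** Let $\hat R_0=\mathbf 1\{\ell_{h+1}\text{ is a lock label}\}$. In $M_0$, take $\hat P_{\mathrm{lock},j}=\hat R_0\mathbf 1\{j=k+1\}$.

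In $M_p$, write $R_i=\mathbf 1\{z_h\text{ is a lock and }j_h>i\}$, so that $\hat R_0=R_0$. For $i\in[k]$, let $u(i)$ be the answer that $w$ gives to the observation $(q_h^i,y_h)$, and put
$$F_i=\lambda^{-1}|\mathcal Q|\,\mathbf 1\{q_h=q_h^i\}\,f_{h+1},$$
with $f_{h+1}=0$ for an auditor. By (4), the mean of $F_i$ is $R_i\,(u(i)-u_h^i)/b$ if $u(i)\ne u_h^i$, and is $R_{i-1}-R_i$ otherwise. Define recursively
$$\hat R_i=\begin{cases}bF_i/(u(i)-u_h^i),&u(i)\ne u_h^i,\\ \hat R_{i-1}-F_i,&u(i)=u_h^i,\end{cases}\tag{5}$$
and put $\hat R_{k+1}=0$. By induction, $\hat R_i$ has mean $R_i$. Hence $\hat P_{\mathrm{lock},j}=\hat R_{j-1}-\hat R_j$ has mean $\mathbf 1\{z_h\text{ is a lock at }j\}$.

At most one $F_i$ is nonzero. The sequence $(\hat R_i)$ is therefore a sum of two terms. One is $\hat R_0$ times the indicator of an initial interval. The other is the indicator of an interval times a number of absolute value at most $b|\mathcal Q|/\lambda=kB/\lambda$. It follows that
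$$\sum_j|\hat P_{\mathrm{lock},j}|\le1+2kB/\lambda\le3kB/\lambda.$$

**Combining the estimators.** Each $\hat P$ is a function of $(q_h,y_h,\ell_{h+1})$. Estimate the coordinate $(j,\ell)$ by
$$U_\ell(y_h)\sum_{\ell'}U_{\ell'}(y_{h+1})\,\hat P_{\mathrm{role}(\ell),j}(q_h,y_h,\ell').\tag{6}$$
Averaging over $y_{h+1}$ replaces the sum by $\hat P_{\mathrm{role}(\ell),j}(q_h,y_h,\ell_{h+1})$. Its mean given $(z_h,y_h)$ is the indicator of the correct role and position, which does not depend on $y_h$. Averaging over $y_h$ then shows that (6) has mean $\mathbf 1\{z_h=(j,\ell)\}$. The $\ell_1$ norm of the estimator is at most $(2/\sigma)^2\cdot3kB/\lambda$.

The estimator and its analysis use $w$ only through its first action at the $14k$ observations $(q_h^i,y)$. Choose one branch of $w$ through each of these observations. The same estimator works for every window policy containing those branches. ∎

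### C.4 Proof of Lemma C.3

**The posterior is close to the prior.** Fix a model and an observed history through step $h\le n+1$. Let $\mathbb Q$ be the law of the configurations when the queries and actions of this history are supplied as fixed inputs. By Bayes' rule, the posterior of $z_{1:h}$ has density $W_h/\mathbb E_{\mathbb Q}W_h$ with respect to $\mathbb Q$, where
$$W_h=\prod_{h'\le h}\big(1-\sigma+14\sigma\mathbf 1\{y_{h'}=\ell_{h'}\}\big).$$
The query and policy probabilities cancel, because they depend only on the observed history.

The values of $W_h$ lie in the interval $[(1-\sigma)^{n+1},(1+13\sigma)^{n+1}]$. This interval contains 1, and the ratio of its endpoints is at most $(1+15\sigma)^{n+1}\le e^{\Delta/4}\le1+\Delta/2$. Consequently,
$$\tfrac12\le W_h\le2,\qquad \Big|\frac{W_h}{\mathbb E_{\mathbb Q}W_h}-1\Big|\le\frac\Delta2.\tag{7}$$

**The value of a policy.** Let $I_h$ indicate that the configuration is an auditor at position $i_h$. For a constant $C_0$ independent of the policy,
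$$V(\pi)=C_0+\rho\sum_{h\le n}\mathbb E^\pi\big[I_h\,g_h(\xi_h,q_h,u_h)\big]+\rho\,\mathbb P^\pi(\text{the lock opens}).\tag{8}$$

**The truthful score does not depend on the policy.** For an auditor at position $j$, put
$$Z_h=2^{l_h(j)}\,\xi_h\,\mathrm e(-X_h(j)).$$
Since $\nu_x$ has mean $\mathrm e(x)/2$, the sequence $Z_h$ is a martingale with $Z_1=1$. This holds under every policy, and also under $\mathbb Q$.

When $i_h=j$, the score of the truthful answer is $\frac12+2^{-d-2}\operatorname{Re}Z_h$ for one value of $v_h$, and $\phi(0)-\Delta$ for the others. The query is uniform and independent of the past, so
$$\mathbb E^\pi\big[I_h\,g_h(\xi_h,q_h,u_h^\circ)\big]=\frac{1-\varepsilon}{k}\Big(\phi(0)-\big(1-\tfrac bB\big)\Delta\Big)\quad\text{for every }\pi.\tag{9}$$

**The cost of a lie.** Fix an observed history through $a_h$ with $u_h\ne u_h^\circ$. Under $\mathbb Q$ and given $I_h=1$, an answer $u<b$ has mean score $\phi(X_h(i_h)-bv_h-u)$. For $x\not\equiv0\pmod B$,
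$$\phi(0)-\phi(x)\ge2^{-d-1}\sin^2(\pi/B)\ge2^{1-d}B^{-2}\ge2\Delta.$$
Thus a correct numerical answer scores $\phi(0)$ on average, "no" scores $\phi(0)-\Delta$, and an incorrect numerical answer scores at most $\phi(0)-2\Delta$. Every lie loses at least $\Delta$ under this law.

Put $Y=I_h\big(g_h(\xi_h,q_h,u_h^\circ)-g_h(\xi_h,q_h,u_h)\big)$. We have $\mathbb E_{\mathbb Q}Y\ge(1-\varepsilon)\Delta/k$ and $\mathbb E_{\mathbb Q}|Y|\le(1-\varepsilon)/k$. By (7), the posterior mean of $Y$ is at least $(1-\varepsilon)\Delta/(2k)\ge\Delta/(4k)$.

**Comparison with a truthful policy.** Compare $\pi$ with the truthful policy that types $p$, using (8), (9) and the cost of a lie. In $M_0$ the lock never opens, which gives the first inequality.

In $M_p$, the comparison gives
$$V_p^\star-V_p(\pi)\ge\rho\,\mathbb P_p^\pi(\text{the role is lock and }c_{1:n}\ne p).$$
By (7), the lock has posterior probability at least $\varepsilon/2$ after every history. This gives the second inequality. ∎

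### C.5 Proof of Lemma C.4

Fix an observed trajectory through step $n+1$. Let $\overline W_0$ and $\overline W_p$ be the values of $\mathbb E_{\mathbb Q}W_{n+1}$ in the two models. Both are at least $1/2$ by (7), and the likelihood ratio is $\overline W_p/\overline W_0$. The auditor contributes equally to both.

Given the fixed inputs and the role of lock, the positions and statuses are deterministic and the signs are independent. The lock therefore contributes
$$\varepsilon\prod_{h\le n+1}\big(1-\sigma+14\sigma\,\mathbb Q(\ell_h=y_h\mid\text{lock})\big).$$
The first factor of the product is the same in both models. Truthful answers make $\psi_h$ vanish, so the factors at step $h+1$ differ by at most
$$14\sigma\big(\lambda\mathbf 1\{u_h\ne u_h^\circ\}+\mathbf 1\{h=n\}\mathbf 1_{\mathsf{Type}_p}\big).$$
Every product of the remaining factors, from either model, is at most 2. Replacing the factors one at a time, and using $28\sigma n\le1/4$, gives
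$$|\overline W_p-\overline W_0|\le\frac\varepsilon4\big(\lambda\mathbf 1_{\mathsf{Lie}}+\mathbf 1_{\mathsf{Type}_p}\big).$$
Bounding KL by $\chi^2$, we obtain
$$\mathrm{KL}(\mathbb P_0^\pi\|\mathbb P_p^\pi)\le\mathbb E_0^\pi\frac{(\overline W_p-\overline W_0)^2}{\overline W_0\overline W_p}\le\varepsilon^2\big(\lambda^2\mathbb P_0^\pi(\mathsf{Lie})+\mathbb P_0^\pi(\mathsf{Type}_p)\big).\qquad∎$$

## Appendix D Proof of Theorem 6

**Construction.** Use Appendix C.1 with $b=2$, $d=1$, $\lambda=1$, $k=J^{m-1}$ and $H=k+1$. A query is now just an index in $[k]$, which we identify with $[J]^{m-1}$. We change how queries are generated and displayed.

Let $\zeta_1,\zeta_2,\dots$ be independent and uniform on $[J]$, and put $\zeta_h=1$ for $h\le0$. Set
$$i_h=(\zeta_{h-m+2},\dots,\zeta_h),\qquad o_h=(\zeta_{h-m+2},\zeta_h,y_h).$$
The observed history determines all queries so far. Take $(z_h,i_h)$ as the latent state, so that no summary variable is needed. There are at most $17k^2$ states and $14J^2$ observations. At each step, unreachable states copy the transitions of a reachable one.

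**Regret.** The proofs of Lemmas C.3 and C.4 use independence between queries only to derive (9). For $d=1$, the truthful answer is never "no", and its score is $\frac12+\frac18\operatorname{Re}Z_h$. The martingale $Z_h$ has mean one given the entire query sequence and the auditor's position. Also $\mathbb P(I_h=1)=(1-\varepsilon)/k$. Hence (9) still holds, and so does Claim 3 of Proposition C.1. This is the stated regret bound.

**Revealing property.** Fix $h\le H-m+1$ and a window policy. Put $h'=h+m-2\le k$ and $\bar\zeta=(\zeta_{h-m+2},\dots,\zeta_{h-1})$. Each column of $\mathbb T_{h-1}$ is a mixture of laws in which $(z_h,\bar\zeta)$ is fixed and $\zeta_h$ is uniform. The first coordinates of $o_h,\dots,o_{h'-1}$ display $\bar\zeta$, so it remains to estimate $z_h$.

Let $\mathsf E$ be the event that $y_{h+1},\dots,y_{h'}$ are all $\mathsf{blank}$. This symbol has the same probability under every label. Given $(z_h,\bar\zeta,y_h)$, the event therefore has probability
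$$p_{\mathsf E}=\big((1-\sigma)/14\big)^{m-2}\ge15^{-m}.$$
For the same reason, conditioning on $\mathsf E$ changes neither the law of the $\zeta$'s nor the transition kernels. On $\mathsf E$, the query $i_{h'}=(\zeta_h,\dots,\zeta_{h'})$ is uniform, and the answer at step $h'$ is a function of $(\bar\zeta,y_h,i_{h'})$.

Form the position estimators of Appendix C.3 from this answer function, the query $i_{h'}$ and the label $\ell_{h'+1}$. An auditor's position does not change between steps $h$ and $h'$, so its estimator remains unbiased.

A lock at step $h$ has position in $\{1,\dots,h-1,k+1\}$. For $i<h$, the critical answer is $p_i$, and the events $\{j>i\}$ and $\{j=i\}$ are the same at steps $h$ and $h'$. Hence (5) gives an unbiased estimator of $R_i$ for $i<h$. For $h\le i\le k$, put $\hat R_i=\hat R_{h-1}$.

Use these estimators in (6), with $y_{h'+1}$ in place of $y_{h+1}$, and multiply by $\mathbf 1_{\mathsf E}/p_{\mathsf E}$. The result is unbiased for the indicator of $z_h$. Tensoring it with the indicator of $\bar\zeta$ and the uniform law of $\zeta_h$ gives a decoder of norm at most $15^m\cdot24k/\sigma^2=\mathcal O(15^mk^3)$. ∎

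## Appendix E Proof of Theorem 7

The algorithm chooses among three methods according to the known parameters. The first term of the bound is (2). We prove the second in Appendices E.1 and E.2, and the third in Appendix E.3.

### E.1 Small certificates

Let $\mathcal M$ be the class in the theorem and put $\Lambda=O^m/\alpha$. Equation (1) forces $\alpha\le1$, so $\Lambda\ge1$.

Call a set $\gamma$ of exactly $D_m$ branches a *certificate* for model $\theta$ at step $h$ if all window policies containing $\gamma$ have a common decoder $L^\theta_{h,\gamma}$ of norm at most $\Lambda$. There are $N$ sets of this size.

**Lemma E.1.** For every $\theta\in\mathcal M$ and $h\le H-m+1$, every window policy $w$ contains a certificate.

*Proof.* A smaller set can be enlarged within $w$, so it suffices to find at most $D_m$ branches. The cases $D_m=K$ and $D_m=O^{m-1}$ follow from Definition 2.

For $D_m=S$, we use a barycentric spanner (Awerbuch and Kleinberg, 2008). The $O^m$ rows $v_\omega=\mathbb M_h(\omega)\mathbb T_{h-1}$ with $w(\omega)=1$ span a space of dimension $r\le S$. Choose a basis $v_{\omega_1},\dots,v_{\omega_r}$ of maximum volume among them. By Cramer's rule, $v_\omega=\sum_jc_{\omega j}v_{\omega_j}$ with $|c_{\omega j}|\le1$.

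Let $L$ be an $\alpha$-decoder for $w$. Put $L'(\omega_j)=\sum_{\omega:w(\omega)=1}c_{\omega j}L(\omega)$, and put $L'=0$ on all other tests. Then $L'$ has norm at most $\Lambda$, and $\sum_jL'(\omega_j)v_{\omega_j}=\mathbb T_{h-1}$. Thus $L'$ is a decoder for every window policy containing the branches of $\omega_1,\dots,\omega_r$. ∎

### E.2 Analysis of OMLE

Fix $\theta\in\mathcal M$ and a deterministic policy $\pi$. For a history $\tau=\tau_{h-1}$, let $w_\tau$ be the window policy that $\pi$ follows next. Let $x_\tau^\star$ be the true conditional law of $s_h$ given $\tau$. For a sequence $\bar\omega$ with $m+1$ observations and $m$ actions, let $\pi(\bar\omega\mid\tau)\in\{0,1\}$ indicate that its actions agree with $\pi$.

For $h\le H-m$ and a certificate $\gamma$ of $(\theta,h)$, define
$$\hat x=\sum_\omega w_\tau(\omega)\,L_{h,\gamma}^\theta(\omega)\,\mathbb M_h^\star(\omega)x_\tau^\star$$
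and the error term
$$\mathcal E^\theta_{h,\gamma,\bar\omega}(\pi,\tau)=\mathbf 1\{\gamma\subseteq w_\tau\}\,\pi(\bar\omega\mid\tau)\big[\mathbb M_h^\theta(\bar\omega)\hat x-\mathbb M_h^\star(\bar\omega)x_\tau^\star\big].$$
Set the error to zero for all other sets $\gamma$ of $D_m$ branches. For each test $\omega$, also define the initial error
$$\mathcal E^\theta_\omega(\pi)=w_\emptyset(\omega)\big[\mathbb M_1^\theta(\omega)\mathbb T_0^\theta-\mathbb M_1^\star(\omega)\mathbb T_0^\star\big].$$
Let $\iota$ range over all these indices. The index set does not depend on $\theta$ and has size at most $HN(OA)^{m+1}$.

**Step 1: The errors bound the difference in value.** We show that
$$V_\theta(\pi)-V_\star(\pi)\le\Lambda\sum_\iota\mathbb E_\star^\pi|\mathcal E_\iota^\theta|.\tag{10}$$

Let $v_h(\tau)\in[0,1]^S$ list, for each state at step $h$, the reward in $\tau$ plus the expected future reward under $\theta$ and $\pi$. For $h\le H-m$, choose a certificate $\gamma\subseteq w_\tau$ by Lemma E.1. Put $G_h=\langle v_h(\tau),L_{h,\gamma}^\theta(\omega)\rangle$, where $\omega$ is the test observed from step $h$. Let $G_{H-m+1}$ be the total reward, which is determined by $\tau_{H-m}$ and the last test. All these variables are bounded by $\Lambda$ in absolute value.

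Suppose that, after $\tau$, the state at step $h$ is drawn from a column $x$ of $\mathbb T^\theta_{h-1}$ and the process continues under $\theta$. By (1), $G_h$ has mean $\langle v_h(\tau),x\rangle$. For $h=H-m+1$, this holds by the definition of $v_h$. In particular, $V_\theta(\pi)=\mathbb E_\theta^\pi G_1$.

Apply this fact at step $h+1$, after conditioning on $s_h$ and $o_h$. For every $x\in\mathbb R^S$, linearity gives
$$\langle v_h(\tau),x\rangle=\sum_{\bar\omega}\pi(\bar\omega\mid\tau)\,G_{h+1}(\tau,\bar\omega)\,\mathbb M_h^\theta(\bar\omega)x.$$
Since $\mathbb E_\star^\pi[G_h\mid\tau]=\langle v_h(\tau),\hat x\rangle$, taking $x=\hat x$ yields
$$\mathbb E_\star^\pi[G_h-G_{h+1}\mid\tau]=\sum_{\bar\omega}G_{h+1}(\tau,\bar\omega)\,\mathcal E^\theta_{h,\gamma,\bar\omega}(\pi,\tau).$$
Also $\mathbb E_\theta^\pi G_1-\mathbb E_\star^\pi G_1=\sum_\omega G_1(\omega)\mathcal E_\omega^\theta(\pi)$. Summing these identities proves (10).

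**Step 2: The Hellinger distance bounds the errors.** Let $x$ be the law of $s_h$ given $\tau$ under $\theta$. If $\tau$ is impossible under $\theta$, take any column of $\mathbb T^\theta_{h-1}$. Let $\delta(\tau)$ be the total variation distance between the continuations of $\pi$ from $x$ under $\theta$ and from $x_\tau^\star$ under the true model.

Suppose that $\gamma\subseteq w_\tau$ is a certificate, since the error vanishes otherwise. The vector $x$ lies in the column space of $\mathbb T^\theta_{h-1}$, so (1) gives
$$x=\sum_\omega w_\tau(\omega)L_{h,\gamma}^\theta(\omega)\mathbb M_h^\theta(\omega)x.$$
Hence $\|\hat x-x\|_1\le2\Lambda\delta(\tau)$, and
$$|\mathcal E^\theta_{h,\gamma,\bar\omega}(\pi,\tau)|\le\|\hat x-x\|_1+\delta(\tau)\le3\Lambda\delta(\tau).$$
Each initial error is at most $D_{\rm TV}(\mathbb P_\theta^\pi,\mathbb P_\star^\pi)$ in absolute value. By Lemma A.1, every index $\iota$ satisfies
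$$\Big|\frac{\mathcal E_\iota^\theta}{3\Lambda}\Big|\le1,\qquad \mathbb E_\star^\pi\Big(\frac{\mathcal E_\iota^\theta}{3\Lambda}\Big)^2\le2D_{\rm H}^2(\mathbb P_\theta^\pi,\mathbb P_\star^\pi).\tag{11}$$

**Step 3: Each error is linear in a fixed feature vector.** We can write $\mathcal E^\theta_{h,\gamma,\bar\omega}/(3\Lambda)=\langle y^\theta,X(\pi,\tau)\rangle$, where
$$X(\pi,\tau)=\mathbf 1\{\gamma\subseteq w_\tau\}\,\pi(\bar\omega\mid\tau)\,\big(1,(w_\tau(\omega))_\omega\big)\otimes x_\tau^\star\in[0,1]^r$$
and $r=S(1+O^mA^{m-1})$. The vector $X$ does not depend on $\theta$. The vector $y^\theta$ lies in $[-1,1]^r$ and does not depend on $(\pi,\tau)$. The initial errors have the same form, with the single feature $w_\emptyset(\omega)$.

Run OMLE on $\mathcal M$ and condition on the event in Lemma A.2. By optimism, the regret is at most $\sum_t(V_{\theta^t}(\pi^t)-V_\star(\pi^t))$. By (11), Lemma A.3 applies to each index $\iota$ with $\beta'=4\beta$. Together with (10), this gives
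$$\mathbf{Reg}\le3\Lambda^2\,HN(OA)^{m+1}\sqrt{2r(r+4\beta)\,T\log(1+T)}.$$
The failure event adds at most one to the expected regret. This proves the second term of the theorem.

### E.3 The bound in terms of the horizon

This standard argument needs no revealing condition. Round every initial, transition and emission distribution to a grid, with total variation error at most $1/(4HT)$. An episode makes $2H$ draws, so every value changes by at most $1/(2T)$.

Let $\Pi_0$ contain one deterministic optimal policy for each model on the grid. Then $\Pi_0$ contains a $1/T$-optimal policy for every POMDP, and $\log|\Pi_0|=\widetilde{\mathcal O}(H(S^2A+SO))$.

Drawing the environment's randomness for an episode in advance gives a trajectory tree (Kearns et al., 1999). Each deterministic policy selects one of its $A^H$ leaves. Treat the leaves as arms and the policies in $\Pi_0$ as experts, and run EXP4 (Auer et al., 2002) with loss estimates and no forced exploration.

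This algorithm can select an arm by sampling an expert and executing it. Its update needs only the reward and the set of experts that select the played arm. Those experts are exactly the policies consistent with the observed trajectory. Its expected regret against $\Pi_0$ is at most $\sqrt{2TA^H\log|\Pi_0|}$ (Lattimore and Szepesvári, 2020, Theorem 18.1), and the rounding adds at most one. This proves the third term and completes the proof of Theorem 7. ∎
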